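\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Scaffolding Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of sets is a \emph{scaffolding} if every predictor that is multi-calibrated on it is close to the true probabilities. Given an $r$-dimensional representation and a $\beta$-H\"older link, $\beta\le1$, Burhanpurkar, Deng, Dwork, and Zhang obtain squared error $n^{-2\beta/(2\beta+r)}$ with $n^{r/(2\beta+r)}$ sets. We show that $O(\log n)$ overlapping sets, learned from $n$ samples, suffice, with no assumption on the feature distribution. We also determine the minimax error of the problem. With $K\ge3\log_2(n+1)$ sets, calibration tolerance $\alpha$, and representation error $\eta$, it is of order
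\[
\alpha^2+\eta^2+\big(K+n^{r/(2\beta+r)}\big)^{-2\beta/r}.
\]
The formula holds whenever $\beta(r-1)<r$. For $r\ge2$ it fails when $\beta$ is large.
\end{abstract}

\section{Introduction}

A predictor assigns each individual a score in $[0,1]$, to be read as the probability of an outcome. It is \emph{multi-calibrated} on a collection $\cS$ of sets if, inside each set, the outcome has frequency about $v$ among the individuals who receive the score $v$~\cite{HKRR}. The true probability function $p^*$ passes this test for every $\cS$. Very inaccurate predictors may pass it too.

Burhanpurkar, Deng, Dwork, and Zhang~\cite{BDDZ} asked for small collections, called \emph{scaffolding sets}, on which only accurate predictors pass. Their main theorem \cite[Section 3.1.2]{BDDZ} assumes that $p^*=w\circ h$, where $w$ is $(\beta,L)$-H\"older on $\R^r$ with $\beta\le1$. It takes a representation $\hat h$ with $\E|\hat h(X)-h(X)|^2=e_h$, whose coordinates have bounded positive densities, and forms $B^r$ quantile cells. Every predictor $\hat p$ that is $\alpha$-multi-calibrated on these cells satisfies
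\begin{equation}\label{eq:old}
\E(\hat p(X)-p^*(X))^2\lesssim L^2\big(r^\beta B^{-2\beta}+e_h^\beta\big)+\alpha^2 .
\end{equation}
Error $\varepsilon^2$ thus costs about $\varepsilon^{-r/\beta}$ sets. The cells are disjoint and ignore the labels, although the problem imposes neither restriction. Classical lower bounds for regression do not limit what other collections can achieve, because the predictor under test need not be computed from the sample. This leaves a basic question: \emph{how many sets, and how many samples, does a scaffolding need?}

\paragraph{Our Contributions.}
We answer this question, up to constant factors, in a setting that contains that of~\eqref{eq:old}.
\begin{enumerate}
\item \textbf{Exponentially fewer sets.} From $O(\varepsilon^{-2-r/\beta})$ samples we construct $O(\log(1/\varepsilon))$ sets that force error $O(\varepsilon^2+e_h^\beta+\alpha^2)$. No density assumption is needed. More generally, any predictor $q$ yields $6J$ sets that force $\|\hat p-p^*\|\le\|q-p^*\|+2^{1-J}+12\alpha$ (Theorem~\ref{thm:oracle}).

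\item \textbf{A matching lower bound.} We prove a lower bound for all randomized algorithms that output arbitrary, possibly overlapping, sets. This gives the minimax rate (Theorem~\ref{thm:main}). The required number of sets falls from $\Theta(\varepsilon^{-r/\beta})$ to $\Theta(\log(1/\varepsilon))$ within a constant-factor window of sample sizes (Corollary~\ref{cor:jump}).

\item \textbf{Higher smoothness without samples.} A partition chosen without labels gains nothing from smoothness above $\beta=1$. With overlapping sets and no data, we extend~\eqref{eq:old} to all $\beta<r/(r-1)$, and to every $\beta$ when $r=1$. For larger $\beta$ we obtain it with an extra term linear in $\alpha$ (Theorem~\ref{thm:free}). Some extra term is necessary when $\beta$ is large (Proposition~\ref{prop:cross}).
\end{enumerate}

\subsection{Additional Related Work}

H\'ebert-Johnson, Kim, Reingold, and Rothblum \cite[Section 5]{HKRR} show that multi-calibration on the discretized level sets of a predictor nearly preserves its accuracy. This uses one set per level. Work on omniprediction~\cite{GKRSW,GKR} shows that a multi-calibrated predictor competes with bounded linear combinations of the group indicators, with excess loss linear in the tolerance. Our upper bounds start from that principle. To obtain $\alpha^2$, we need combinations whose coefficients are small near the level set being tested.

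Globus-Harris, Harrison, Kearns, Roth, and Sorrell~\cite{GHKRS} answer a question of~\cite{BDDZ} by characterizing, through a weak learning condition, the classes on which multi-calibration implies Bayes optimality. We study how small such a class can be and how much data is needed to find it. Our main lower bound uses their device of making $p^*$ constant on a region where the class cannot detect the change.

The closest precedent for our logarithmic collection is due to Collina, Lu, Noarov, and Roth~\cite{CLNRa,CLNRb}; the latter paper builds on~\cite{GORSS}. For a monotone mean on an $m$-point grid, they construct $\mathrm{polylog}(m)$ groups for which the $\ell_1$ prediction error is $O(\log m)$ times the $\ell_1$ multi-calibration error. Their calibration requirement is weaker than the conditional one used in~\cite{BDDZ} and here. Under the conditional requirement we obtain the optimal order for the number of sets, and a squared error of order $\alpha^2$ with no logarithmic loss.

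We also use three classical ideas: allocating bits across scales in piecewise polynomial approximation~\cite{BS}, counting sign patterns to rule out embeddings into halfspaces~\cite{BES}, and priors made of random bumps~\cite{Tsy}.

\section{Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\E f(X)^2$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r,\beta,L$. All sets and functions are Borel. Let $\Omega=[0,1)^r$. A dyadic cube of \emph{level} $j$ is a half-open dyadic subcube of $\Omega$ of side $2^{-j}$. The \emph{atoms} of a finite collection of sets are the classes of points with the same membership pattern.

For $\beta>0$, put $k=\lceil\beta\rceil-1$. The class $\cF(\beta,L)$ consists of the $C^k$ functions $w:\R^r\to\R$ whose partial derivatives of order $k$ are $(\beta-k)$-H\"older with constant $L$, and whose partial derivatives of orders $1,\dots,k$ are bounded by $L$. For $\beta\le1$ this is the class of~\cite{BDDZ}.

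\paragraph{Data Generation Model.}
The pair $(X,Y)$ takes values in $\R^d\times\{0,1\}$, with $d>r$, and $p^*(X)=\E[Y\mid X]$. A bounded representation $\hat h$ is given and does not depend on the sample. After rescaling, $\hat h:\R^d\to\Omega$.

\begin{Assumption}\label{ass}
There is $w\in\cF(\beta,L)$ with $\|p^*-w\circ\hat h\|\le\eta$.
\end{Assumption}

By Jensen's inequality, the hypotheses of~\eqref{eq:old} imply this with $\eta^2=L^2e_h^\beta$.

\subsection{Multi-calibration}

\begin{Definition}
A predictor $\hat p:\R^d\to[0,1]$ is \emph{$\alpha$-multi-calibrated} on a finite collection $\cS$ if there is a function $\tau\ge0$ with $\E\,\tau(\hat p(X))^2\le\alpha^2$ such that, almost surely,
\[
\big|\E[(Y-\hat p(X))\one_S(X)\mid\hat p(X)]\big|\le\tau(\hat p(X))\,\mathbb P(X\in S\mid\hat p(X))\qquad\text{for all }S\in\cS .
\]
\end{Definition}

The definition in~\cite{BDDZ} is the case $\tau\equiv\alpha$. Our upper bounds allow every $\tau$, and the predictors in our lower bounds have constant $\tau$. Both sets of bounds therefore hold under either definition.

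\subsection{Problem setup}

\begin{Definition}
The \emph{scaffolding error} $\Err_\alpha(\cS)$ is the supremum of $\|\hat p-p^*\|^2$ over all $\hat p$ that are $\alpha$-multi-calibrated on $\cS$. The \emph{minimax scaffolding error} is
\[
R(n,K,\alpha,\eta)=\inf\ \sup\ \E\,\Err_\alpha(\cS).
\]
The infimum is over randomized algorithms that receive $\hat h$ and $n$ i.i.d.\ labeled samples and output a collection $\cS$ of at most $K$ sets. The supremum is over representations and distributions that satisfy Assumption~\ref{ass}.
\end{Definition}

Membership in the output sets is assumed jointly measurable in the point, the sample, and the random coins. Our proofs bound $\Err_\alpha$ by measurable quantities, so its expectation may be read as an inner or an outer expectation.

\section{Main Results}

\begin{Theorem}\label{thm:main}
Fix $r\ge1$ and $\beta,L>0$. For $n\ge0$, $K\ge1$ and $\alpha,\eta\in[0,1]$, let
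\[
\Phi=\alpha^2+\eta^2+\big(K+n^{r/(2\beta+r)}\big)^{-2\beta/r}.
\]
\begin{enumerate}
\item[(a)] If $\beta(r-1)<r$, or if $K\le n^{r/(2\beta+r)}$, then $R(n,K,\alpha,\eta)\lesssim\Phi+2^{-K/3}$.
\item[(b)] In all cases, $R(n,K,\alpha,\eta)\gtrsim\Phi+4^{-K}$.
\end{enumerate}
In particular, under either condition in (a), $R(n,K,\alpha,\eta)\asymp\Phi$ for all $K\ge3\log_2(n+1)$.
\end{Theorem}

The first condition in (a) holds for every $\beta\le1$. The last assertion follows because $2^{-K/3}$ is then at most $1/(n+1)$, and is always $O(K^{-2\beta/r})$. We prove (a) in this section and the next, and (b) in Section~\ref{sec:lower}. Solving the two bounds for $K$ gives the following.

\begin{Corollary}\label{cor:jump}
Let $\beta(r-1)<r$. There are $c,C>0$ such that, for all small $\varepsilon$ and all $\alpha,\eta\le c\varepsilon$, the least $K$ with $R(n,K,\alpha,\eta)\le\varepsilon^2$ is
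\[
\Theta(\varepsilon^{-r/\beta})\ \text{ if }n\le c\,\varepsilon^{-2-r/\beta},
\qquad
\Theta(\log(1/\varepsilon))\ \text{ if }n\ge C\varepsilon^{-2-r/\beta}.
\]
\end{Corollary}

\subsection{Algorithm Description}

The \emph{residue sets} of depth $J$ form the collection
\[
\cR_J=\Big\{\{t\in[0,1]:\lfloor2^jt\rfloor\equiv a \!\!\pmod 6\}\ :\ 1\le j\le J,\ 0\le a\le5\Big\}.
\]

\begin{center}
\fbox{\begin{minipage}{.9\linewidth}
\textbf{Algorithm 1.} \textbf{Input:} the representation $\hat h$, a budget $K$, and $n$ samples.

\smallskip
\textbf{Step 1:} If $K>n^{r/(2\beta+r)}$, output the collection of Theorem~\ref{thm:free} and stop.

\smallskip
\textbf{Step 2:} Divide $\Omega$ into $B^r$ equal cubes, where $B=\lceil n^{1/(2\beta+r)}\rceil$. Let $V$ be the space of functions $P\circ\hat h$, with $P$ a polynomial of degree at most $k$ on each cube. Let $q$ be the minimum-norm least squares fit in $V$, truncated to $[0,1]$.

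\smallskip
\textbf{Step 3:} Output $\{q^{-1}(S):S\in\cR_J\}$, where $J=\lfloor K/6\rfloor$.
\end{minipage}}
\end{center}

The algorithm uses neither $\alpha$ nor $\eta$. Step 2 estimates $p^*$. Corollary~\ref{cor:jump} shows that, in the worst case, any method that uses $o(\varepsilon^{-r/\beta})$ sets needs as many samples as this step does, up to a constant.

\subsection{Accuracy Analysis}

An \emph{expansion} over $\cS$ is a sum $g=\sum_{S\in\cS}a_S\one_S$. Its \emph{weight} is the function $G=\sum_S|a_S|\one_S$. Let $\hat p$ be multi-calibrated on $\cS$, and let $\E_v$ denote expectation under a regular conditional law of $X$ given $\hat p(X)=v$. Summing the calibration constraints shows that, for almost every $v$ and simultaneously for all expansions,
\begin{equation}\label{eq:basic}
\E_v[(p^*-v)g]\le\tau(v)\,\E_vG .
\end{equation}
We will take $g\approx p^*-v$. A bounded weight gives squared error of order $\alpha$. To reach $\alpha^2$, the weight must vanish as $p^*$ approaches $v$. Binary digits fail here, since all of them change at $1/2$. Residues modulo $6$ succeed at every $v$.

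\begin{Lemma}\label{lem:res}
\begin{enumerate}
\item[(i)] For each $v\in[0,1]$ there is an expansion over $\cR_J$ with
\[
|g(t)-(t-v)|\le2^{1-J},\qquad G(t)\le6|t-v|\qquad\text{for all }t\in[0,1].
\]
\item[(ii)] There are $6m+3$ subsets of $\{0,\dots,2^m-1\}$ over which, for each $u\in\mathbb Z$, the function $t\mapsto t-u$ is an expansion of weight at most $6|t-u|+1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $d_j=\lfloor2^jt\rfloor-\lfloor2^jv\rfloor$, so that $|d_j-2^j(t-v)|<1$. Let $e_j\in\{-1,0,1\}$ be congruent to $d_j$ modulo $3$, and put $g_j=2^{-j}(d_j-e_j)$. Then $|g_j-(t-v)|\le2^{1-j}$. If $|t-v|\le2^{-j}$, then $|d_j|\le1$ and $g_j=0$. In particular $g_0=0$. Now
\[
2^j(g_j-g_{j-1})=(d_j-2d_{j-1})-e_j+2e_{j-1}.
\]
The first term on the right is the difference of the parities of $\lfloor2^jt\rfloor$ and $\lfloor2^jv\rfloor$. Since $\lfloor2^{j-1}t\rfloor=\lfloor\lfloor2^jt\rfloor/2\rfloor$, all three terms depend on $t$ only through $\lfloor2^jt\rfloor$ modulo $6$. Their sum is a multiple of $3$ of absolute value at most $4$, hence at most $3$.

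Thus $g_J=\sum_{j=1}^J(g_j-g_{j-1})$ is an expansion over $\cR_J$ with weight $\sum_j|g_j-g_{j-1}|$. The $j$th term vanishes when $|t-v|\le2^{-j}$, so
\[
G(t)\le3\sum_{j:\,2^{-j}<|t-v|}2^{-j}\le6|t-v|.
\]

(ii) Use $\cR_m$ in the variable $t/2^m$, together with the three residue classes of $t$ modulo $3$. For $0\le u<2^m$, the construction above gives $t-u=2^mg_m+e_m$, and $e_m$ is constant on each class. For other $u$, use the nearest endpoint $u'$ and add the constant $u'-u$. The bound persists because $|t-u|=|t-u'|+|u'-u|$.
\end{proof}

\begin{Theorem}\label{thm:oracle}
Let $q:\R^d\to[0,1]$ and the distribution of $(X,Y)$ be arbitrary. Every $\hat p$ that is $\alpha$-multi-calibrated on the $6J$ sets $q^{-1}(S)$, $S\in\cR_J$, satisfies
\[
\|\hat p-p^*\|\le\|q-p^*\|+2^{1-J}+12\alpha .
\]
\end{Theorem}

The leading constant is $1$. The theorem is therefore also a ``no harm'' guarantee in the sense of \cite[Section 3.1.3]{BDDZ}, and it requires no smoothness or density.

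\begin{proof}
Fix $v$ for which~\eqref{eq:basic} holds, and let $g$ be the expansion of Lemma~\ref{lem:res}(i) composed with $q$. Put $\Delta_v^2=\E_v(p^*-v)^2$ and $\delta_v^2=\E_v(p^*-q)^2$. Multiply the identity $p^*-v=(p^*-q)+(q-v-g)+g$ by $p^*-v$. Cauchy--Schwarz and~\eqref{eq:basic} give
\[
\Delta_v^2\le\Delta_v(\delta_v+2^{1-J})+6\tau(v)(\Delta_v+\delta_v).
\]
If $\Delta_v>\delta_v$, division by $\Delta_v$ gives $\Delta_v\le\delta_v+2^{1-J}+12\tau(v)$. This inequality is trivial otherwise. Apply Minkowski's inequality under the law of $v=\hat p(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $K>n^{r/(2\beta+r)}$, apply Theorem~\ref{thm:free}. Otherwise we use the following case of \cite[Theorem 1]{MVZ}. For $|Y|\le1$, any law of $X$, and any finite-dimensional space $V$, the minimum-norm least squares fit $\tilde q$, truncated to $[-1,1]$, satisfies
\[
\E\|\tilde q-p^*\|^2\le\inf_{f\in V}\|f-p^*\|^2+\frac{8\dim V}{n+1}.
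\]
Further truncation to $[0,1]$ cannot increase the error. By Taylor's theorem the infimum is at most $(\eta+CB^{-\beta})^2$, and $\dim V\lesssim B^r$. Hence $\E\|q-p^*\|^2\lesssim\eta^2+n^{-2\beta/(2\beta+r)}\lesssim\Phi$. Theorem~\ref{thm:oracle} finishes the proof, since $4^{-J}\le4\cdot2^{-K/3}$.
\end{proof}

\begin{Remark}\normalfont
Multi-calibrating on these sets is easy, because they have only $N\le2^J+1$ atoms. Take $n$ fresh samples and predict the empirical mean on each atom, or $0$ if the atom has no samples. Perturb the values within $[0,1]$, by at most $n^{-1/2}$, to make them distinct.

An atom of mass $\pi>0$ receives a binomial number $M$ of samples. Before perturbation its mean squared error is at most $\E(M+1)^{-1}\le1/(n\pi)$. The level sets are atoms, so the predictor is $\hat\alpha$-multi-calibrated in our sense, with $\E\hat\alpha^2\le4N/n$. If $\beta\le r$ and $2^J\asymp n^{\beta/(2\beta+r)}$, the whole procedure has error $O(\eta^2+n^{-2\beta/(2\beta+r)})$.
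\end{Remark}

\section{Scaffolding Without Samples}

\begin{Theorem}\label{thm:free}
For every $K$ there is a collection of at most $K$ subsets of $\Omega$, chosen without data, whose preimages under $\hat h$ form a collection $\cS$ with the following property. Under Assumption~\ref{ass}, for all $\alpha\ge0$,
\[
\Err_\alpha(\cS)\lesssim
\begin{cases}
\eta^2+\alpha^2+K^{-2\beta/r}&\text{if }\beta(r-1)<r,\\
\eta^2+\alpha^2+K^{-2\beta/r}+\alpha K^{-\xi}&\text{otherwise.}
\end{cases}
\]
In the second case $\xi\in(0,1/(r-1))$ is arbitrary, and the collection and the constant depend on it.
\end{Theorem}

Here one collection must serve every link $w$. It helps that $g$ need only match $w-v$ up to a bounded positive factor.

\begin{Definition}
Let $A\ge1$. A collection \emph{$(A,\varepsilon,s)$-certifies} a bounded function $q$ if for each $v\in[0,1]$ there are an expansion $g$ and a function $\lambda$ with values in $[1/A,A]$ such that, pointwise,
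\[
|g-\lambda\cdot(q-v)|\le\varepsilon,\qquad G\le A|q-v|+s .
\]
\end{Definition}

\begin{Lemma}\label{lem:cert}
If $\cS$ $(A,\varepsilon,s)$-certifies $q$, then $\Err_\alpha(\cS)\le C_A(\|q-p^*\|^2+\varepsilon^2+\alpha^2+\alpha s)$, where $C_A$ depends only on $A$.
\end{Lemma}

\begin{proof}
Put $u^2=\E_v(q-v)^2$, $\delta^2=\E_v(q-p^*)^2$ and $\tau=\tau(v)$. By~\eqref{eq:basic} and Cauchy--Schwarz,
\[
u^2/A\le\E_v[(q-v)g]+\varepsilon u\le\tau(Au+s)+\delta(Au+\varepsilon)+\varepsilon u .
\]
Young's inequality gives $u^2\le C_A(\delta^2+\varepsilon^2+\tau^2+\tau s)$. Use $\E_v(p^*-v)^2\le2u^2+2\delta^2$ and integrate over $v$, noting that $\E\tau\le\alpha$.
\end{proof}

Certificates for $w$ on $\Omega$ pull back to certificates for $w\circ\hat h$. Theorem~\ref{thm:free} is trivial for bounded $K$. It therefore suffices to construct, for each $J\ge1$, a collection of $O(2^{rJ})$ sets that
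\begin{equation}\label{eq:goal}
\big(O(1),\,O(2^{-\beta J}),\,O(s)\big)\text{-certifies every }w\in\cF(\beta,L),
\end{equation}
with $s=2^{-\beta J}$ in the first case and $s\le2^{-r\xi J}$ in the second.

\subsection{Links with $\beta\le1$}

Use the grid of $B^r$ equal cubes. On the cube with center $z$, let $g=w(z)-v$. This is a $(1,\varepsilon,\varepsilon)$-certificate with $\varepsilon=L(\sqrt r/B)^\beta$, and $B=2^J$ gives~\eqref{eq:goal}. This case is the argument of~\cite{BDDZ} with a fixed grid. It yields~\eqref{eq:old} with a universal constant and without the density assumption.

\subsection{Smooth links of one variable}

Let $r=1$ and $\beta>1$. We compare $w-v$ locally with a polynomial whose terms do not cancel, and then expand each linear factor by Lemma~\ref{lem:res}.

\begin{Lemma}\label{lem:newton}
Let $F\in C^i[0,1]$, and suppose that $F^{(i)}/\gamma$ takes values in $[1,2]$ for some $\gamma\ne0$. There are $z_1,\dots,z_i\in[0,1]$ and numbers $c_l$ with $|c_l|\le\sup|F^{(l)}|$ such that the terms $T_l(t)=c_l\prod_{a=1}^l(t-z_a)$, $0\le l\le i$, satisfy
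\[
\sum_l|T_l|\le|F|,\qquad\sum_lT_l=\lambda F\quad\text{for some }\lambda:[0,1]\to[\tfrac12,1].
\]
\end{Lemma}

\begin{proof}
For $i=0$ take $c_0=\gamma$. For $i\ge1$, let $z_1$ minimize $|F|$ and put $c_0=F(z_1)$. Write
\[
F(t)=c_0+(t-z_1)H(t),\qquad H(t)=\int_0^1F'(z_1+y(t-z_1))\,dy .
\]
The two summands never have opposite signs: either $c_0=0$, or $F$ has constant sign and $|F|\ge|c_0|$. Differentiation under the integral gives $\sup|H^{(l)}|\le\sup|F^{(l+1)}|$ for $l<i$, and $H^{(i-1)}/(\gamma/i)\in[1,2]$. Apply the induction hypothesis to $H$ and multiply its terms by $t-z_1$. Both conclusions follow from the agreement of signs.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:goal} for $r=1$]
For each dyadic interval $Q$ of level $j\le J$, put $m_j=\lceil\beta(J-j)\rceil$. Include $Q$ and all intersections of at most $k$ members of $\cR_{m_j}$, taken in the local coordinate $t\in[0,1)$ of $Q$. The number of sets is at most $\sum_j2^j(6m_j+1)^k=O(2^J)$.

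Fix $w$. Call $Q$ \emph{regular} if $w^{(i)}/\gamma\in[1,2]$ on $Q$ for some $1\le i\le k$ and $\gamma\ne0$. If $Q$ is not regular, then $\sup_Q|w^{(i)}|$ is at most twice the oscillation of $w^{(i)}$ on $Q$, for each such $i$. Starting from the H\"older condition at $i=k$ and descending, we obtain
\begin{equation}\label{eq:deriv}
\sup_Q|w^{(i)}|\lesssim2^{-(\beta-i)j},\qquad1\le i\le k .
\end{equation}
Bisect $[0,1)$ repeatedly, stopping at regular intervals and at level $J$. Every final interval satisfies~\eqref{eq:deriv}, because either it has level $0$ or its parent is not regular.

Fix $v$. On a final interval of level $J$, the oscillation of $w$ is $O(2^{-\beta J})$, so a constant $g$ suffices. On any other final interval, apply Lemma~\ref{lem:newton} to $F=w-v$ in the local coordinate. By~\eqref{eq:deriv}, $|c_l|\lesssim2^{-\beta j}$ for $l\ge1$. Replace each factor $t-z_a$ by its expansion from Lemma~\ref{lem:res}(i), of depth $m_j$.

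A product of expansions is an expansion over intersections, with weight at most the product of the weights. Hence
\[
G\le6^k\sum_l|T_l|\le6^k|w-v|,\qquad|g-\lambda\cdot(w-v)|\lesssim2^{-\beta j-m_j}\le2^{-\beta J}.
\]
Each of these expansions is supported in its own interval. Their sum is the required certificate.
\end{proof}

\subsection{Smooth links of several variables}

Let $r\ge2$ and $\beta>1$. Where $w$ is steep, we cut the domain into thin tubes along which $w$ is monotone. Each tube needs only logarithmically many sets, which saves one dimension.

\begin{proof}[Proof of~\eqref{eq:goal} for $r\ge2$]
If $\beta(r-1)<r$, put $\kappa=\beta$ and $I=J$. Otherwise fix $\kappa$ with $\max(1,r\xi)<\kappa<r/(r-1)$, and put $I=\lceil r\xi J/\kappa\rceil$. Constants may now depend on $\xi$. In both cases $I\le J$, $1<\kappa\le\beta$ and $\kappa(r-1)<r$. In particular $\kappa<2$, so $\nabla w$ is bounded and $(\kappa-1)$-H\"older on $\Omega$. Put
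\[
\varepsilon=2^{-\beta J},\qquad s=2^{-\kappa I},\qquad b=\lceil\log_2(s/\varepsilon)\rceil .
\]
In the first case $b=0$. In the second, $b=O(J)$ and $J-I$ grows linearly in $J$. So in both cases
\begin{equation}\label{eq:budget}
(1+b)2^{rI}\lesssim2^{rJ}.
\end{equation}

Let $Q$ be a dyadic cube with local coordinates $y\in[0,1)^r$. Its \emph{$m$-digit sets} are the subsets on which the $i$th binary digit of a monomial $y^\nu$ is $1$, for $1\le i\le m$ and monomials of degree at most $k$. We write $1=0.11\ldots$. There are $O(m)$ such sets. A polynomial of degree at most $k$ that is bounded by $a$ on $Q$ has coefficients $O(a)$ in $y$. It is therefore within $O(a2^{-m})$, on $Q$, of an expansion of weight $O(a)$ over these sets.

\emph{Step 1: fine scales.} On each cube of level $j$, let $P_j$ be the degree-$k$ Taylor polynomial of $w$ at the center. Then $|w-P_j|\lesssim2^{-\beta j}$. For $I<j\le J$, include the $\lceil(\beta+1)(J-j)\rceil$-digit sets of all cubes of level $j$. This costs $O(\sum_j2^{rj}(J-j))=O(2^{rJ})$ sets. They approximate $P_j-P_{j-1}$ with error $O(\varepsilon2^{-(J-j)})$ and weight $O(2^{-\beta j})$. Summing over $j$ gives an expansion $g_1$ with
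\[
|g_1-(w-P_I)|\lesssim\varepsilon,\qquad G_1\lesssim2^{-\beta I}\le s .
\]

\emph{Step 2: a partition adapted to $w$.} Put $\gamma_j=2^{-(\kappa-1)j}$. Call a cube of level $j$ \emph{steep} if, for some $i$, we have $|\partial_iw|\ge\gamma_j$ throughout it. On a cube that is not steep, H\"older continuity gives $|\nabla w|\lesssim\gamma_j$. Subdivide $\Omega$ repeatedly, stopping at steep cubes and at level $I$. A final cube of level $j$ has $|\nabla w|\lesssim\gamma_j$, because either $j=0$ or its parent is not steep. Fix $v$. For each final cube we add to $g_1$ an expansion supported in that cube.

\emph{Step 3: final cubes of level $I$.} Include every cube of level $I$ and its $b$-digit sets, as~\eqref{eq:budget} allows. On a final cube of this level with center $z$, the oscillation of $w$ is $O(s)$. So $P_I-v$ is the constant $w(z)-v$ plus a polynomial bounded by $O(s)$. Expanding both and adding $g_1$ gives $g=w-v+O(\varepsilon)$ and $G\le|w-v|+O(s)$.

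\emph{Step 4: final cubes of level $j<I$.} Such a cube is steep in some direction $i$. Put $m=\lceil\kappa(I-j)\rceil$ and divide the cube into \emph{cells} of level $j+m\ge I$. A \emph{tube} is a row of $2^m$ cells in direction $i$. Number the cells of a tube $t=0,\dots,2^m-1$ in the order in which $w$ increases, and let $w_t$ be the value at the center of cell $t$. Since $s/2<\gamma_j2^{-j-m}\le s$,
\[
s/2\le w_{t+1}-w_t\le Cs,\qquad|w-w_t|\le Cs\ \text{ on cell }t,
\]
for a constant $C\ge1$. Extend $(w_t)$ to $\mathbb Z$ with increments $s$, and choose $u\in\mathbb Z$ with $w_u\le v<w_{u+1}$. Put $W=\lceil4C+2\rceil$, and call cell $t$ \emph{central} if $|t-u|\le W$. Then
\begin{equation}\label{eq:tube}
|w-v|\lesssim s\ \text{ on central cells},\qquad
\frac14\le\frac{w-v}{s(t-u)}\le3C\ \text{ on the others}.
\end{equation}

For this tube, include the sets of Lemma~\ref{lem:res}(ii) in the variable $t$, and the classes of $t$ modulo $2W+1$. For each class, also include the unions of corresponding $b$-digit sets over the cells in that class. These are $O(m+b)$ sets.

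Let $\bar t\in[u-W,u+W]$ be congruent to $t$ modulo $2W+1$. The function
\[
g_2=s(t-\bar t)=s(t-u)-s(\bar t-u)
\]
is an expansion of weight $O(s|t-u|+s)$, which is $O(|w-v|+s)$ by~\eqref{eq:tube}. It vanishes on central cells. On the other cells $|t-\bar t|\ge2W+1$, so $|g_2|\ge s$ and $g_2/(s(t-u))\in[2/3,2]$.

On each central cell, $P_I-v$ is a polynomial bounded by $O(s)$. Expand it over the $b$-digit sets of that cell, with error $O(\varepsilon)$, and use the same coefficients on the unions over its class. The central cells lie in distinct classes. We thus obtain an expansion $g_3$ of weight $O(s)$ on the whole tube, with $g_3=P_I-v+O(\varepsilon)$ on central cells.

Choose a constant $\Lambda>0$ with $|g_1+g_3|\le\Lambda s/2$, and put $g=g_1+\Lambda g_2+g_3$. Its weight is $O(|w-v|+s)$. On central cells, $g=w-v+O(\varepsilon)$. On the others, $g/g_2\in[\Lambda/2,3\Lambda/2]$, so by~\eqref{eq:tube} the ratio $g/(w-v)$ lies between two positive constants. This is the required certificate.

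\emph{Step 5: counting.} Include the sets of Step 4 for every cube of level $j<I$, every tube in every direction, and both numberings. The collection then depends on neither $w$ nor $v$. With $l=I-j$, the number of these sets is at most a constant times
\[
\sum_{l=1}^I2^{r(I-l)}\,2^{(r-1)\kappa l}\,(l+b)\lesssim(1+b)2^{rI}\lesssim2^{rJ},
\]
by $\kappa(r-1)<r$ and~\eqref{eq:budget}. This proves~\eqref{eq:goal} and completes the proof of Theorem~\ref{thm:free}.
\end{proof}

\section{The Limits of Scaffolding}\label{sec:lower}

In all our hard instances, $X$ has the uniform law $\mu$ on $[0,1)^d$, and $Z=\hat h(X)$ consists of its first $r$ coordinates. The density condition of~\cite{BDDZ} therefore holds. Pad the collection with empty sets so that $\cS=(S_1,\dots,S_K)$, and let $\varphi(x)=(\one_{S_i}(x))_{i\le K}$.

We first show that a scaffolding must linearly separate most high values of $p^*$ from most low values. We then show that $K$ sets chosen from few samples cannot do so.

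\begin{Lemma}\label{lem:dual}
Suppose that $p^*=\frac12+\delta\sigma$ on a set $U$, where $\sigma:U\to\{\pm1\}$. Then
\[
\Err_0(\cS)\ge\delta^2\inf_{a\in\R^K}\mu\{x\in U:\sigma(x)\langle a,\varphi(x)\rangle\le0\}.
\]
\end{Lemma}

\begin{proof}
Partition $U$ into the finitely many pieces $E$ on which $(\sigma,\varphi)$ is constant. Linear programming duality gives
\[
\max\Big\{\sum_E\mu(E)u_E:\ 0\le u_E\le1,\ \sum_E\mu(E)u_E\sigma_E\varphi_E=0\Big\}
=\min_a\sum_E\mu(E)\big(1-\sigma_E\langle a,\varphi_E\rangle\big)_+ .
\]
The right side is at least the infimum in the statement. Take an optimal $u$. Since $\mu$ is nonatomic, there is $V\subseteq U$ with $\mu(V\cap E)=u_E\mu(E)$ for all $E$.

Let $\hat p=\frac12$ on $V$ and $\hat p=p^*$ elsewhere. For every bounded $f$ and every $S\in\cS$,
\[
\E[(Y-\hat p)\one_S\,f(\hat p)]=\delta f(\tfrac12)\int_{V\cap S}\sigma\,d\mu=0 .
\]
So $\hat p$ is $0$-multi-calibrated. Its squared error is $\delta^2\mu(V)$.
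\end{proof}

\begin{Lemma}\label{lem:signs}
Let $U_1,\dots,U_N\subseteq[0,1)^d$ be disjoint translates of a box, with union $U$. For $\sigma\in\{\pm1\}^N$, let $p_\sigma=\frac12+\delta\sigma_i$ on $U_i$, and let $|p_\sigma-\frac12|\le\delta\le\frac12$ everywhere. Suppose that $N\ge\max(100K,64n\delta^2)$. If $\sigma$ is uniform and $p^*=p_\sigma$, then every algorithm has $\E\,\Err_0(\cS)\ge\delta^2\mu(U)/4$.
\end{Lemma}

\begin{proof}
Fix $y\in U_1$ and let $x_i\in U_i$ be its translates. With $\operatorname{sgn}0=1$, put
\[
\mathcal T_y=\big\{(\operatorname{sgn}\langle a,\varphi(x_i)\rangle)_{i\le N}:a\in\R^K\big\},\qquad
M_y=\max_{t\in\mathcal T_y}\langle t,\sigma\rangle .
\]
Homogeneous halfspaces in $\R^K$ have VC dimension $K$. The Sauer--Shelah lemma gives $|\mathcal T_y|\le(eN/K)^K\le e^{N/16}$.

Let $P$ be the joint law of $\sigma$, the sample, and the coins. Let $P_0$ be the same law with the labels replaced by independent fair bits. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$, we have $\mathrm{KL}(P\|P_0)\le4n\delta^2\le N/16$. Under $P_0$, the vector $\sigma$ is independent of $\mathcal T_y$, so
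\[
\E_{P_0}e^{M_y/2}\le e^{N/16}\cosh(1/2)^N\le e^{3N/16}.
\]
The Donsker--Varadhan inequality $\E_Pf\le\mathrm{KL}(P\|P_0)+\log\E_{P_0}e^f$ now gives $\E_PM_y\le N/2$.

For every $a$, at least $(N-M_y)/2$ indices satisfy $\sigma_i\langle a,\varphi(x_i)\rangle\le0$. The infimum in Lemma~\ref{lem:dual} is therefore at least $\frac12\int_{U_1}(N-M_y)\,dy$. The expectation of this quantity is at least $N\mu(U_1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It suffices to obtain each of the four terms separately. Note that $\Err_\alpha\ge\Err_0$.

\emph{Sets and samples.} Let $\psi:\R^r\to[0,1]$ be smooth, compactly supported in $(0,1)^r$, and equal to $1$ on $[\frac14,\frac34]^r$. Put
\[
B=\big\lceil(100K+n^{r/(2\beta+r)})^{1/r}\big\rceil,\qquad\delta=cB^{-\beta},\qquad
w_\sigma(z)=\tfrac12+\delta\sum_{i\in\{0,\dots,B-1\}^r}\sigma_i\psi(Bz-i).
\]
The derivatives of $w_\sigma-\frac12$ of order $l\le k+1$ are $O(cB^{l-\beta})$. Hence $w_\sigma\in\cF(\beta,L)$ for a small constant $c\le1/8$. Take $p_\sigma=w_\sigma\circ\hat h$. Since $B^{2\beta+r}\ge n$, Lemma~\ref{lem:signs} applies with $N=B^r$ and $\mu(U)=2^{-r}$. It gives $R\gtrsim B^{-2\beta}\asymp(K+n^{r/(2\beta+r)})^{-2\beta/r}$.

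\emph{Representation error.} Cut $[0,1)^d$ into $N$ equal slabs along the last coordinate, and take $\delta=\eta/2$. Every $p_\sigma$ satisfies Assumption~\ref{ass} with $w\equiv\frac12$. For large $N$, Lemma~\ref{lem:signs} gives $R\ge\eta^2/16$.

\emph{Tolerance.} If $p^*\equiv\frac12$, then $\hat p\equiv(1+\alpha)/2$ is $\alpha$-multi-calibrated on every collection. So $R\ge\alpha^2/4$.

\emph{The exponential term.} Let $p^*=\frac12+cZ_1$. For small $c$, this function of $Z\in\Omega$ extends to a member of $\cF(\beta,L)$. The predictor $\E[p^*\mid\varphi]$ is $0$-multi-calibrated and takes at most $2^K$ values. With probability at least $\frac12$, the value $p^*(X)$ is at distance at least $c2^{-K}/4$ from all of them. So $R\gtrsim4^{-K}$.
\end{proof}

\begin{Remark}\normalfont
The term $e_h^\beta$ is also necessary in the narrower model of~\eqref{eq:old}. Let $\beta\le1$ and $t\in(0,1]$, and take $w(z)=\frac12+ct^\beta\cos(\pi z_1/t)$, which lies in $\cF(\beta,L)$ for small $c$. On the $i$th slab, define $h$ by moving the first coordinate of $\hat h$ to the nearest even multiple of $t$ if $\sigma_i=1$, and to the nearest odd multiple otherwise. Then $e_h\le t^2$ and $w\circ h=\frac12+ct^\beta\sigma_i$. Lemma~\ref{lem:signs} gives error $\gtrsim t^{2\beta}$.
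\end{Remark}

\begin{Remark}\normalfont
Both of our upper bounds need overlap. A collection of $K$ disjoint sets has at most $K+1$ atoms. The last step of the proof then gives error $\gtrsim K^{-2}$, even if $p^*$ is known.

If the disjoint sets are chosen without labels, take $p^*=\frac12+cZ_i$ with $i$ uniform in $\{1,\dots,r\}$. The same predictor has average error $(c^2/r)\,\E|Z-\E[Z\mid\varphi]|^2$. This is $\gtrsim K^{-2/r}$ for every $\beta$, because $K+1$ balls of radius $c'K^{-1/r}$ cover at most half of $\Omega$.
\end{Remark}

Finally, the restriction on $\beta$ in Theorem~\ref{thm:main}(a) cannot simply be dropped.

\begin{Proposition}\label{prop:cross}
Let $\beta>1$ and $r\ge2$. Put $\chi=2$ if $r=2$, and $\chi=1$ if $r\ge3$. Then $R(0,K,\alpha,0)\gtrsim\alpha K^{-\chi}$ for all $K\ge1$ and $\alpha\in[0,1]$.
\end{Proposition}

If $\beta>\chi r$ and $\alpha=K^{-\beta/r}$, this exceeds $\Phi$ by a factor polynomial in $K$. The proof, which uses only linear links, is in the appendix.

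\section{Conclusions and Future Directions}

For the H\"older links of~\cite{BDDZ}, a grid is an optimal scaffolding until there are enough labels to estimate $p^*$. From then on, logarithmically many overlapping sets are necessary and sufficient.

We leave two gaps. For $K<3\log_2(n+1)$, our bounds do not identify the base of the exponential term. For $\beta\ge r/(r-1)$ and $K>n^{r/(2\beta+r)}$, they match when $\alpha\le K^{\xi-2\beta/r}$, which includes exact multi-calibration, and when $\alpha\ge K^{-\xi}$. We do not know the rate for intermediate $\alpha$, nor the exact smoothness at which $\Phi$ ceases to be the answer.

\appendix
\section{More Proofs}
\subsection{Proof of Proposition~\ref{prop:cross}}

\paragraph{High-level intuition.}
In a random direction, nearby parallel slices of a fixed set usually have similar masses. A predictor can then hide a small fraction of one slice among the correctly scored points of another.

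\paragraph{Formal proof.}
Condition on the coins of the algorithm, so that $\cS$ is fixed. Let $\theta$ be uniform on the unit sphere of $\R^r$. Put $T=\langle\theta,Z\rangle$ and $p^*=\frac12+cT$, where $c=\min\{L,1/(2\sqrt r+2)\}$. Assumption~\ref{ass} holds with $\eta=0$.

For $S\in\cS$, let $f_S$ and $\rho_S$ be the densities of $Z$ and $T$ under the restriction of $\mu$ to $S$. Then $0\le f_S\le\one_\Omega$, and the Fourier transforms satisfy $\hat\rho_S(\omega)=\hat f_S(\omega\theta)$. For $0<D\le1$, Plancherel's theorem and polar coordinates give
\[
\E_\theta\int|\rho_S(u+D)-\rho_S(u)|^2du
\lesssim\int_{\R^r}\frac{\min(1,D^2|\zeta|^2)}{|\zeta|^{r-1}}\,|\hat f_S(\zeta)|^2d\zeta\lesssim D^{2/\chi}.
\]
For the last step, the region $|\zeta|\le1$ contributes $O(D^2)$, since $|\hat f_S|\le1$. Outside it the fraction is at most $D^{2/\chi}$, and $\int|\hat f_S|^2\lesssim1$.

Call $x$ \emph{blocked} if some $S\in\cS$ containing $x$ has $\rho_S(T(x)+D)<\rho_S(T(x))/2$. The densities $\rho_S$ are supported in $[-\sqrt r,\sqrt r]$, so Cauchy--Schwarz gives
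\[
\E_\theta\,\mu(\text{blocked})\le2\sum_S\E_\theta\int|\rho_S(u+D)-\rho_S(u)|\,du\lesssim KD^{1/\chi}.
\]
Choose $D=c'K^{-\chi}$, with $c'$ small enough that the left side is at most $\frac12$. If $\alpha\ge cD$, the proposition follows from $R\ge\alpha^2/4$. Otherwise put $\vartheta=\alpha/(4cD)\le\frac14$.

Being blocked is determined by $(T,\varphi)$. The last coordinate $X_d$ is uniform and independent of $T$, and $\varphi$ takes finitely many values. So the conditional law of $X_d$ given $(T,\varphi)$ is almost surely nonatomic. Let $V$ consist of the unblocked points at which the conditional distribution function of $X_d$ is at most $\vartheta$. Then $\mathbb P(V\mid T,\varphi)=\vartheta$ at unblocked values. Put $\hat p=p^*+cD\one_V$, which takes values in $[0,1]$.

Consider the points of a set $S$ that receive the prediction $\frac12+c(u+D)$. Those outside $V$ have no bias, and their density in $u$ is at least $(1-\vartheta)\rho_S(u+D)$. Those in $V$ have bias $cD$ and density at most $\vartheta\rho_S(u)$. This density is zero unless $\rho_S(u)\le2\rho_S(u+D)$, since $V$ contains no blocked points. The conditional bias is therefore at most
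\[
cD\cdot\frac{2\vartheta}{1-\vartheta}\le\alpha .
\]
So $\hat p$ is $\alpha$-multi-calibrated with $\tau\equiv\alpha$. Its squared error, averaged over $\theta$, is at least $(cD)^2\vartheta/2=\alpha cD/8\gtrsim\alpha K^{-\chi}$. \qed

\end{document}
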